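\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Minimal number of Fourier modes for large data]{The minimal number of Fourier modes for boundary stabilization of the focusing cubic heat equation with large data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{backstepping, boundary feedback, blow-up, Fourier modes, zero number, semiglobal stabilization.}
\subjclass[2020]{35B44, 35K57, 93B07, 93C20, 93D15, 93D23}

\begin{abstract}
Kalantarov, \"Ozsar{\i} and Y{\i}lmaz stabilized small solutions of $u_t=\nu u_{xx}+\alpha u\pm u^3$ on $(0,L)$ by a boundary controller that reads $N$ Fourier modes of the state. For the focusing sign, which allows blow-up, we remove the smallness assumption and find the exact number of modes needed by controllers with memory. Let $\gamma_N=\nu(N+1)^2\pi^2/L^2-\alpha$. The data with $\|u_0\|_\infty\le R$ can be stabilized at the rate $\gamma$ from the first $N$ modes if and only if $\gamma\le\gamma_N$ and $R<R_N$. Here $R_N$ is the decay threshold for constant data of the uncontrolled equation on an interval of length $L/(N+1)$, and $\frac{\pi}{4}\sqrt{\gamma_N}\le R_N\le\sqrt{\gamma_N}$. Our controller is the finite dimensional backstepping law, interrupted at most once to probe the state and apply a stored input. We also show that, if the controller may excite the zero state, one mode is enough to drive any given ball of $L^2$ to zero at any given exponential rate.
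\end{abstract}
\maketitle

\section{Introduction}

This paper determines how many Fourier modes a boundary controller must read in order to stabilize large solutions of a reaction-diffusion equation at a prescribed rate. The plant is
\begin{equation}\label{plant}
\begin{cases}
u_t-\nu u_{xx}-\alpha u+\kappa u^3=0,\quad x\in(0,L),\ t>0,\\
u(0,t)=0,\quad u(L,t)=g(t),\\
u(x,0)=u_0(x),
\end{cases}
\end{equation}
where $\nu,\alpha>0$ and $\kappa\in\{-1,1\}$. Put $\lambda_j=(j\pi/L)^2$ and $e_j=\sqrt{2/L}\sin(j\pi x/L)$, and let $P_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$. The input $g$ has to be computed from $P_Nu$.

Kalantarov, \"Ozsar{\i} and Y{\i}lmaz \cite[Theorem 1.5]{KOY} constructed such a feedback by a finite dimensional form of backstepping. Their theorem requires small data and an implicit admissibility condition on the design parameters, and its number of modes grows linearly with the decay rate. Our main concern is the focusing case $\kappa=-1$, in which large uncontrolled solutions can blow up. We allow data of any size $R$ and any rate $\gamma$. Among controllers with memory we find the least possible $N$, which is of order $R+\sqrt\gamma$ when $R$ is measured in the uniform norm.

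\subsection{Preliminaries}\label{prelim}
All functions are real. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, and we set
\[
\gamma_N=\nu\lambda_{N+1}-\alpha,\qquad f(u)=\alpha u-\kappa u^3.
\]
The substitution $u=\sqrt\nu L^{-1}\tilde u(x/L,\nu t/L^2)$ reduces \eqref{plant} to the case $\nu=L=1$. We use this normalization in all proofs.

Solutions are mild solutions with $u_0\in L^2$ and locally bounded $g$; see Appendix \ref{app}. The maximal solution with $g=0$ is called the \emph{free solution}. It \emph{decays} if it is global and tends to zero in $L^2$. Besides the comparison principle, we need the following classical facts.

\begin{itemize}
\item \emph{Regularity} \cite{FT,Henry}. For $t>0$, the odd $2L$-periodic extension of a free solution is smooth in $(x,t)$ and analytic in $x$. Smoothness holds up to $t=0$ if the extended datum is smooth. On $H_0^1$, free solutions form a continuous local semiflow that is $C^1$ in the datum.

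\item \emph{Sturm's theorem} \cite{Ang,Mat82}. Let $d$ be a bounded solution of $d_t=d_{xx}+c(x,t)d$ with $c$ bounded and $d(0)\ne0$. The domain is a circle, or an interval at whose endpoints $d$ either always vanishes or never vanishes. Then the number of sign changes of $d(t)$ is nonincreasing for $t\ge0$. For $t>0$ the number of zeros is finite and nonincreasing, and it drops strictly across any time at which there is a multiple zero. In particular, $d(t)$ has no more interior zeros than $d(0)$ has sign changes. Discontinuous initial values are covered by $L^2$ approximation.

\item \emph{Sturm--Hurwitz theorem} (see \cite{EN}). A nonzero continuous function on a circle that is orthogonal to all trigonometric polynomials of degree at most $N$ changes sign at least $2N+2$ times.

\item \emph{Alternation theorem} \cite[Chapter 3]{Cheney}. Let $I$ be a compact interval and $\mathcal V\subset C(I)$ an $n$-dimensional space whose nonzero elements have at most $n-1$ zeros. If $0$ is a best uniform approximation from $\mathcal V$ to $\psi\in C(I)$, then $\psi$ takes the values $\pm\|\psi\|_{C(I)}$ alternately at $n+1$ points.
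\end{itemize}

\subsection{Problem statements}
We work with a wide class of controllers. It contains static, time-varying, observer-based and sampled-data laws, so our lower bounds apply to all of these.

\begin{defn}\label{defctrl}
An \emph{$N$-mode controller} assigns to each continuous path $y:[0,T)\to P_NL^2$, $0<T\le\infty$, a locally bounded measurable input $g$ on $[0,T)$, in such a way that $g(t)$ is determined by $y|_{[0,t]}$. A \emph{closed-loop solution} is a solution of \eqref{plant} whose input is the one assigned to $y=P_Nu$. The controller \emph{stabilizes $B\subset L^2$ at the rate $\gamma$} if, for every $u_0\in B$, there is a unique maximal closed-loop solution, this solution is global, and
\begin{equation}\label{decay}
\|u(t)\|\le Ce^{-\gamma t}\|u_0\|,\qquad t\ge0,
\end{equation}
with $C$ independent of $u_0\in B$.
\end{defn}

\begin{prob}\label{prob1}
Let $\kappa=-1$ and $R,\gamma>0$. For which $N$ does some $N$-mode controller stabilize the ball $\|u_0\|_\infty\le R$ at the rate $\gamma$?
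\end{prob}

Estimate \eqref{decay} forces the zero state to stay at rest. It is natural to ask how many modes this requirement costs.

\begin{prob}\label{prob2}
How many modes are needed if \eqref{decay} is weakened to $\|u(t)\|\le Ce^{-\gamma t}$?
\end{prob}

These problems are solved in Theorems \ref{count} and \ref{onemode}, respectively.

\subsection{Discussion of previous work and motivation}
For linear parabolic equations, stabilization through finitely many modes goes back at least to Triggiani \cite{Tri}. Pole placement shows that about $\sqrt\gamma$ modes give the rate $\gamma$, and this carries over to small solutions of \eqref{plant}. Xiang, Xiao and Zhang \cite{XXZ} recently made the argument quantitative for the Allen--Cahn equation. Their dynamic controller uses $O(\sqrt\gamma)$ modes and works on a ball of radius $e^{-D\sqrt\gamma\ln\gamma}$. The backstepping design of \cite{KOY}, extended to the complex Ginzburg--Landau equation in \cite{MOY}, has a parameter $\mu>0$. For small data it gives every rate below $\nu\lambda_1-\alpha+\mu N/(N+1)$, provided that $(\mu,N)$ is admissible and $N+1>\mu/(2\nu\lambda_1)$.

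Global results are available for a dissipative cubic term with weak instability \cite{KK}, and for nonlinearities under linear growth or sector restrictions \cite{KF,LP}. These hypotheses exclude blow-up. For equations with blow-up, Belhadjoudja et al.\ \cite{BMWK} estimate the region of attraction of particular boundary feedbacks.

The closest results for large data concern open-loop control. Coron and Tr\'elat \cite{CT} proved controllability between connected steady states. L\"u and Wang \cite{LW} recently proved small-time global controllability to trajectories for $u_t=u_{xx}+u^3$. Their input depends on the whole initial state, and their equation has $\alpha=0$. We need a weaker property for $\alpha>0$, which we prove in Section \ref{seccontrol}. That section shares with \cite{LW} the idea of extending the datum by $n$ bumps to an interval of double length. It also shares the zero counting for the linearized equation and the compactness obtained from the energy. In place of their passage to a limiting equation for the amplitude, we use best approximation and a Lyapunov functional of the type of Zelenyak and Matano \cite{Zel,Mat88}. This functional plays the role of Moser's logarithmic estimate \cite{Moser}.

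Controllability does not tell us how much of the state must be measured. For general systems, Sontag \cite{Sontag} related output regulation to controllability and to the decay of the states that produce zero output. Theorem \ref{criterion} is a criterion of this kind. Inputs that distinguish all states were studied by Sussmann \cite{Suss}, separate phases of observation and control appear in \cite{Coron,ST}, and local and global output feedbacks are combined in \cite{PT}. We follow this general scheme. The two main new ingredients are a sharp bound for the solutions of \eqref{plant} with $P_Nu\equiv0$, and the fact that a step input makes the state observable from one mode. The first is modelled on the comparison arguments of Kolmogorov and on the Bohr--Favard inequality; see \cite{Korn}. To our knowledge, no earlier work stabilizes arbitrarily large balls for the focusing equation from finitely many modes.

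\subsection{Methodology}
The obstruction to stabilization comes from data that the controller cannot tell from zero.

\begin{defn}
A datum $u_0\in L^2$ is \emph{$N$-hidden} if its free solution satisfies $P_Nu(t)=0$ throughout its interval of existence.
\end{defn}

Let $\kappa=-1$ and $h=L/(N+1)$. Let $v_R$ solve
\begin{equation}\label{cell}
v_t=\nu v_{xx}+\alpha v+v^3\ \text{ on }(0,h),\qquad v(0,t)=v(h,t)=0,\qquad v(x,0)=R,
\end{equation}
and define
\[
R_N=\sup\{R\ge0: v_R\text{ decays}\}.
\]
The odd $2h$-periodic extension of $v_R$ is a free solution of \eqref{plant}. It contains only modes whose index is a multiple of $N+1$. Its datum, a square wave, is therefore $N$-hidden. The argument has four steps.

\smallskip
\noindent\textbf{\textit{Step i.}} We compute the determinant of the backstepping transformation of \cite{KOY} and obtain the rate $\gamma_N$ near zero.

\noindent\textbf{\textit{Step ii.}} We show that square waves are the worst hidden data of a given amplitude.

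\noindent\textbf{\textit{Step iii.}} We show that every known state can be steered close to zero without blow-up.

\noindent\textbf{\textit{Step iv.}} We show that, after a jump of the input, finitely many samples of $(u,e_1)$ locate the state with any prescribed accuracy. Once $P_Nu$ reaches a threshold, the controller uses this to select an input from Step iii.

\subsection{Main results}
We begin with small data. For $\mu>0$, let $k$ be the smooth kernel of \cite[Section 2]{KOY}, which solves
\begin{equation}\label{kernel}
\nu(k_{xx}-k_{yy})+\mu k=0,\qquad k(x,0)=0,\qquad k(x,x)=-\frac{\mu x}{2\nu}.
\end{equation}
The transformation of \cite{KOY} and, when it is invertible, the associated feedback are
\[
T_Nw(x)=w(x)+\int_0^xk(x,y)P_Nw(y)\,dy,\qquad Ku=\int_0^Lk(L,y)P_NT_N^{-1}u(y)\,dy.
\]

\begin{thm}\label{local}
Let $N\ge1$, $\mu>0$ and $\kappa\in\{-1,1\}$. The operator $T_N$ is invertible on $L^2$ if and only if
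\begin{equation}\label{nonres}
\mu\notin\{\nu(\lambda_m-\lambda_j):1\le j\le N<m\},
\end{equation}
and then $K=KP_N$. Assume \eqref{nonres}, $\mu>\nu(\lambda_{N+1}-\lambda_1)$ and $\gamma_N>0$. There are $r>0$ and $C_0\ge1$ such that, for $\|u_0\|\le r$, the solution of \eqref{plant} with $g=Ku$ is global and
\[
\|u(t)\|\le C_0e^{-\gamma_Nt}\|u_0\|,\qquad t\ge0.
\]
If in addition $u_0\in H^1$, $u_0(0)=0$ and $u_0(L)=Ku_0$, the same estimate holds in $H^1$.
\end{thm}

Thus the controller of \cite{KOY} already attains the mode count of pole placement. Our principal result removes the restriction on the size of the data.

\begin{thm}\label{count}
Let $\kappa=-1$, $N\ge1$ and $R,\gamma>0$. Some $N$-mode controller stabilizes the ball $\|u_0\|_\infty\le R$ at the rate $\gamma$ if and only if
\[
\gamma\le\gamma_N\qquad\text{and}\qquad R<R_N.
\]
Whenever $\gamma_N>0$, we have
\begin{equation}\label{bounds}
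\frac\pi4\sqrt{\gamma_N}\le R_N\le\sqrt{\gamma_N}.
\end{equation}
\end{thm}

In other words, reading $N$ modes and acting at one endpoint achieves exactly the radius and the rate that one gets by holding the uncontrolled solution at zero at $N$ equally spaced interior points. By \eqref{bounds}, the least number $N_{\min}\ge1$ of modes satisfies
\[
\frac L\pi\sqrt{\frac{\alpha+\max\{\gamma,R^2\}}{\nu}}-1\le N_{\min}\le\max\Bigl\{1,\ \frac L\pi\sqrt{\frac{\alpha+\max\{\gamma,16R^2/\pi^2\}}{\nu}}\Bigr\}.
\]
Theorem \ref{count} rests on a criterion for general sets of data.

\begin{thm}\label{criterion}
Let $\kappa=-1$, $N\ge1$ and $\gamma>0$. Let $B\subset L^2$ be bounded and weakly closed, and suppose that $se_{N+1}\in B$ for all small $s\ge0$. Some $N$-mode controller stabilizes $B$ at the rate $\gamma$ if and only if $\gamma\le\gamma_N$ and the free solution of every $N$-hidden datum in $B$ decays.

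In that case the controller can be chosen so that $g=Ku$ outside at most one bounded time interval, and $g=Ku$ at all times for small data. The conditions hold for the ball $\|u_0\|\le R$ of $L^2$ if $\gamma\le\gamma_N$ and $R^2<\gamma_N/\sqrt{\lambda_{N+1}}$.
\end{thm}

The lower bound on $N$ disappears if the zero state may be excited.

\begin{thm}\label{onemode}
Let $\kappa=-1$ and $R,\gamma>0$. There are a $1$-mode controller and a constant $C$ such that, for every $\|u_0\|\le R$, there is a unique maximal closed-loop solution, this solution is global, and $\|u(t)\|+|g(t)|\le Ce^{-\gamma t}$ for $t\ge0$.
\end{thm}

\begin{rem}
Theorem \ref{onemode} is a nonlinear effect. For the linear equation, two data that differ by $se_2$ receive the same input from a $1$-mode controller. Their solutions differ by $se^{-\gamma_1t}e_2$, so no rate above $\gamma_1$ is possible.
\end{rem}

\begin{rem}
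Unlike $K$, our controllers for large data have memory and are not continuous in the measurement. Their stored inputs, and the constant in \eqref{decay}, come from compactness arguments and are not explicit. We do not know whether a static law $g=G(P_Nu)$ can reach every radius below $R_N$.
\end{rem}

\subsection{Orientation}
Section \ref{secback} proves Theorem \ref{local}. Steps ii, iii and iv are carried out in Sections \ref{sechidden}, \ref{seccontrol} and \ref{secobs}. Section \ref{secmin} combines them to prove Theorems \ref{count}--\ref{onemode}. From Section \ref{sechidden} to Section \ref{secmin} we take $\kappa=-1$.

\section{Backstepping transformation: invertibility and local decay}\label{secback}

\subsection{Invertibility}
Put $\varphi_j(x)=e_j(x)+\int_0^xk(x,y)e_j(y)\,dy$. Differentiating twice, integrating by parts and using \eqref{kernel}, we find
\[
\varphi_j''=-(\lambda_j+\mu)\varphi_j,\qquad\varphi_j(0)=0,\qquad\varphi_j'(0)=e_j'(0).
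\]
Hence $\varphi_j=e_j'(0)\sin(\omega_jx)/\omega_j$ with $\omega_j^2=\lambda_j+\mu$. With $\hat w_j=(w,e_j)$ we have
\begin{equation}\label{TN}
T_Nw=w+\sum_{j\le N}\hat w_j(\varphi_j-e_j).
\end{equation}
This operator is the identity on $\ker P_N$. It is therefore invertible exactly when the matrix $\mathbf M=((\varphi_j,e_i))_{i,j\le N}$ is. In that case $P_NT_N^{-1}=\mathbf M^{-1}P_N$, so $K=KP_N$.

Green's formula gives $(\omega_j^2-\lambda_i)(\varphi_j,e_i)=\varphi_j(1)e_i'(1)$. Outside a discrete set of $\mu$, then, $\mathbf M$ is a Cauchy matrix up to diagonal factors. The differences $\omega_j^2-\omega_i^2$ do not depend on $\mu$. Cauchy's determinant formula and the product formula for the sine yield
\[
\det\mathbf M=c\prod_{j\le N}\frac{\sin\omega_j}{\omega_j\prod_{i\le N}(\lambda_i-\omega_j^2)}=c'\prod_{j\le N}\prod_{m>N}\Bigl(1-\frac{\omega_j^2}{\lambda_m}\Bigr),
\]
with $c,c'$ independent of $\mu$. By continuity the last expression is valid for all $\mu\ge0$. Since $\mathbf M=I$ at $\mu=0$,
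\[
\det\mathbf M=\prod_{j\le N}\prod_{m>N}\Bigl(1-\frac{\mu}{\lambda_m-\lambda_j}\Bigr).
\]
This is nonzero precisely under \eqref{nonres}.

\subsection{Decay}
For $w\in H^2\cap H_0^1$, formula \eqref{TN} gives
\[
(T_Nw)''=T_N(w''-\mu P_Nw),\qquad (T_Nw)(0)=0,\qquad (T_Nw)(1)=KT_Nw.
\]
As in \cite{KOY}, the solution with $g=Ku$ is thus $u=T_Nw$, where $w$ solves
\begin{equation}\label{target}
w_t-w_{xx}-\alpha w+\mu P_Nw=-\kappa T_N^{-1}[(T_Nw)^3],\qquad w(0,t)=w(1,t)=0.
\end{equation}
The linear part is diagonal. Its eigenvalues are $a_j=\lambda_j-\alpha+\mu$ for $j\le N$ and $a_j=\lambda_j-\alpha$ for $j>N$. Under the hypotheses of Theorem \ref{local}, $a_j\ge\gamma_N$ and $a_j\ge c\lambda_j$ for some $c>0$. Since $\|T_Nw\|_\infty\le C\|w\|_\infty$ and $\|w\|_\infty^2\le\|w\|\|w_x\|$, the right side of \eqref{target} has norm at most $C\|w\|^2\|w_x\|$.

For $\ell=0,1$ let $Y_\ell=\sum\lambda_j^\ell\hat w_j^2$ and $Q_\ell=\sum a_j\lambda_j^\ell\hat w_j^2$. The multipliers $w$ and $-w_{xx}$ give
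\[
Y_\ell'\le-2(1-CY_0)Q_\ell\le-2\gamma_N(1-CY_0)Y_\ell\qquad\text{as long as }CY_0\le1.
\]
If $CY_0(0)\le1/2$, then $Y_0(t)\le e^{-\gamma_Nt}Y_0(0)$ and $w$ is global. Consequently $2\gamma_NC\int_0^\infty Y_0\,dt\le1$, and so $Y_\ell(t)\le e^{1-2\gamma_Nt}Y_\ell(0)$. The operators $T_N^{\pm1}$ are bounded on $L^2$ and on $H^1$, and the compatibility conditions on $u_0$ say that $T_N^{-1}u_0\in H_0^1$. Theorem \ref{local} follows.

\section{Hidden solutions}\label{sechidden}

\subsection{Comparison with square waves}
A square wave changes sign, so it cannot dominate other data pointwise. It nevertheless controls the amplitude of all hidden solutions.

\begin{prop}\label{compare}
Let $u_0$ be $N$-hidden and $\|u_0\|_\infty<R$. Then its free solution $u$ exists as long as $v_R$ does, and $\|u(t)\|_\infty<\|v_R(t)\|_\infty$.
\end{prop}

\begin{proof}
Extend $u$ and $v=v_R$ by odd reflections to the circle $\mathbb R/2\mathbb Z$. At each time, $u$ and all translates of $v$ are orthogonal to the trigonometric polynomials of degree at most $N$.

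Comparison with spatially constant solutions gives $\limsup_{t\to0}\|u(t)\|_\infty<R$. Continuity in $L^2$ gives $\liminf_{t\to0}\|v(t)\|_\infty\ge R$. So the inequality holds for small $t$. Suppose that it first fails at a time $t_0>0$ at which both solutions exist. Then the odd functions $u(t_0)$ and $v(t_0)$ have the same maximum. Choose $a$ so that $u(\cdot,t_0)$ and $v(\cdot-a,t_0)$ attain it at the same point, and put
\[
d(x,t)=v(x-a,t)-u(x,t).
\]
This function solves a linear equation with bounded potential and has a multiple zero at time $t_0$.

Since $\|u_0\|_\infty<R$, the function $d(0)$ has the sign of the translated square wave. It therefore has exactly $2N+2$ sign changes. By Sturm's theorem, $d(t)$ has fewer than $2N+2$ zeros for $t$ slightly larger than $t_0$. This contradicts the Sturm--Hurwitz theorem. Hence the inequality persists, and it prevents $u$ from blowing up before $v$.
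\end{proof}

\subsection{The threshold}

\begin{lem}\label{threshold}
Let $\gamma_N>0$. Then \eqref{bounds} holds, and for $R\ge0$ the solution $v_R$ decays if and only if $R<R_N$.
\end{lem}

\begin{proof}
The upper bound follows from Kaplan's argument \cite{Kaplan}. Put $z=\frac{\pi}{2h}\int_0^hv_R\sin(\pi x/h)\,dx$. Then $z(0)=R$, and $z'\ge-\gamma_Nz+z^3$ by Jensen's inequality. So $v_R$ blows up if $R^2>\gamma_N$.

For the lower bound, let $q$ solve $q_t=q_{xx}+\alpha q$ on $(0,h)$ with zero boundary values and $q(0)=1$. It is concave and symmetric in $x$, so
\[
0\le q(x,t)\le q(h/2,t)=\frac4\pi e^{\alpha t}\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2\lambda_{N+1}t}\le\frac4\pi e^{-\gamma_Nt}.
\]
Thus $\theta(t)q$ is a supersolution of \eqref{cell} if $\theta'=16\pi^{-2}e^{-2\gamma_Nt}\theta^3$ and $\theta(0)=R$. We have $\theta^{-2}\ge R^{-2}-16/(\pi^2\gamma_N)$. For $R<\frac\pi4\sqrt{\gamma_N}$, therefore, $\theta$ is bounded and $v_R$ decays.

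By comparison and the smoothing estimate of Lemma \ref{wp}(a), all solutions on $(0,h)$ with small $L^2$ data decay. By continuous dependence, the set of $R\ge0$ for which $v_R$ decays is then relatively open. By comparison it is an interval, so it equals $[0,R_N)$.
\end{proof}

\section{Steering large states close to zero}\label{seccontrol}

The aim of this section is the following proposition. For $\alpha=0$ it is a consequence of \cite[Theorem 1.2]{LW}. The proof below does not use that theorem.

\begin{prop}\label{steer}
For every $\phi\in L^2(0,1)$ and $\varepsilon>0$ there are $T>0$ and a bounded input $g$ such that the solution starting from $\phi$ exists on $[0,T]$ and satisfies $\|u(T)\|<\varepsilon$.
\end{prop}

\subsection{Extension of the datum}
After applying $g=0$ for a short time, we may assume that $\phi\in H_0^1(0,1)$. Extend $\phi$ by zero to $(0,2)$. Divide $[1,2]$ into $n$ equal intervals, and let $\psi_j$ be the tent function of height one on the $j$th of them. For $a\in\mathbb R^n$ let $U_a$ solve
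\[
U_t=U_{xx}+f(U)\ \text{ on }(0,2),\qquad U(0,t)=U(2,t)=0,\qquad U(0)=\phi+\sum_{j=1}^na_j\psi_j.
\]
Its restriction to $(0,1)$ solves \eqref{plant} with $g(t)=U_a(1,t)$. It is therefore enough to make $U_a$ small at some time. In this section $C$ depends only on $\phi$ and $\alpha$.

Let $F(s)=\alpha s^2/2+s^4/4$ and $\mathcal E(U)=\int_0^2(U_x^2/2-F(U))\,dx$. Then $\frac{d}{dt}\mathcal E(U_a)=-\|\partial_tU_a\|^2$, and
\begin{equation}\label{energy}
\mathcal E(U_a(0))\le\mathcal E(\phi)+\sum_{j=1}^n\Bigl(2na_j^2-\frac{a_j^4}{20n}\Bigr)\le Cn^4.
\end{equation}

\subsection{A logarithmic estimate}
We say that $\psi\in C[0,2]$ \emph{alternates at height} $b>0$ if there are $n+1$ points $x_0<\dots<x_n$ at which $\psi$ has alternating signs and $|\psi(x_i)|\ge b$. The next lemma says that $n$ bumps cannot produce $n+1$ high arches of controlled size.

\begin{lem}\label{key}
If $n$ is large enough, there are no $a\in\mathbb R^n$ and $T\ge0$ such that $U_a(T)$ alternates at height $n$ and $\int_0^2U_a(T)^4\,dx\le n^5$.
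\end{lem}

\begin{proof}
Suppose that $U=U_a$ and $T$ have these properties.

\emph{Step 1: Short times.} Let $\zeta'=f(\zeta)$ with $\zeta(0)=\|\phi\|_\infty+1$. Fix $\tau_0>0$ in the interval of existence of $\zeta$, and put $b_0=\zeta(\tau_0)+1$. We claim that
\begin{equation}\label{short}
U(t)\text{ does not alternate at height }b_0\text{ for }0\le t\le\min\{\tau_0,T\}.
\end{equation}
Let $n_+$ and $n_-$ be the numbers of positive and negative $a_j$. The function $U-\zeta$ is negative at both endpoints and initially has at most $2n_+$ sign changes. By Sturm's theorem, an alternation at height $b_0$ contains at most $n_+$ positive values. The same argument for $U+\zeta$ allows at most $n_-$ negative values. Since $n_++n_-\le n$, this proves \eqref{short}. In particular, $T>\tau_0$ when $n\ge b_0$.

\emph{Step 2: A Lyapunov functional.} Put
\[
\sigma(s)=\sqrt{1+2F(s)},\qquad H(s,p)=p^2+\sigma(s)^2,\qquad\Lambda(s,p)=\frac p\sigma\arctan\frac p\sigma-\frac12\log H.
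\]
Then $\Lambda_p=\sigma^{-1}\arctan(p/\sigma)$, $\Lambda_{pp}=1/H$ and $p\Lambda_p-\Lambda=\frac12\log H$. Differentiating the last identity in $s$ gives $p\Lambda_{ps}-\Lambda_s=f(s)/H$. From now on we evaluate these functions at $(U,U_x)$. We obtain
\[
\Lambda_s-\partial_x\Lambda_p=-\frac{f(U)+U_{xx}}H=-\frac{U_t}H,\qquad \partial_xH=2U_xU_t.
\]
The function $\mathcal L(t)=\int_0^2\Lambda\,dx$ is continuous on $[0,T]$. Since $U_t$ vanishes at the endpoints and $U_x^2\le H$, for $t>0$ we have
\begin{equation}\label{dissip}
-\mathcal L'(t)=\int_0^2\frac{U_t^2}H\,dx\ge\frac14\int_0^2(\partial_x\log H)^2\,dx.
\end{equation}

\emph{Step 3: The total dissipation is $O(\log n)$.} Put
\[
V(t)=\frac\pi2\int_0^2\frac{|U_x|}{\sigma(U)}\,dx,\qquad J=\int_0^\infty\frac{ds}{\sigma(s)}<\infty.
\]
Because $\frac\pi2|z|-1\le z\arctan z\le\frac\pi2|z|$ and $H\ge1$,
\begin{equation}\label{LV}
V-2-\frac12\int_0^2\log H\,dx\le\mathcal L\le V.
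\end{equation}
Each tent contributes at most $\pi J$ to $V(0)$. Hence $\mathcal L(0)\le\pi Jn+C$.

At time $T$, the alternation, the boundary conditions and the bound $\sigma(s)\ge s^2/\sqrt2$ give
\[
V(T)\ge\pi(n+1)\int_0^n\frac{ds}{\sigma(s)}\ge\pi(n+1)\Bigl(J-\frac{\sqrt2}n\Bigr)\ge\pi Jn-C.
\]
At the same time $\int H=2+2\mathcal E(U)+4\int F(U)\le Cn^5$. Jensen's inequality then gives $\int\log H\le C\log n$. By \eqref{LV},
\begin{equation}\label{gap}
\mathcal L(T)\ge\pi Jn-C\log n,\qquad\mathcal L(0)-\mathcal L(T)\le C\log n.
\end{equation}

\emph{Step 4: Conclusion.} By \eqref{dissip} and \eqref{gap}, there is $t_*\in(0,\tau_0)$ at which $\int(\partial_x\log H)^2\le C\log n$. At this time,
\[
\max_x\log H-\min_x\log H\le C\sqrt{\log n}.
\]
Moreover $\pi\|U_x(t_*)\|_\infty\ge V(t_*)\ge\mathcal L(t_*)\ge\mathcal L(T)\ge\pi Jn/2$ for large $n$. Therefore
\[
\min_xH\ge\tfrac14J^2n^2e^{-C\sqrt{\log n}}\ge n\qquad\text{at }t=t_*,
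\]
again for large $n$. By Sturm's theorem, $U(t_*)$ has at least $n$ sign changes. It thus has $n+1$ local extrema of alternating signs, and at each of them $\sigma(U)^2=H\ge n$. If $n\ge\sigma(b_0)^2$, this contradicts \eqref{short}.
\end{proof}

\subsection{Best approximation}

\begin{proof}[Proof of Proposition \ref{steer}]
Fix a large $n>\|\phi\|_\infty$. Let $\Sigma$ be the set of pairs $(a,T)$ such that $U_a$ exists on $[0,T]$ and $\|U_a(T)\|_\infty\le n$.

\emph{Step 1: The sets $\Sigma\cap\{T\le T_1\}$ are compact.} On $\Sigma$ we have $\mathcal E(U_a(0))\ge\mathcal E(U_a(T))\ge-2F(n)$. By \eqref{energy}, both $a$ and $\int_0^T\|\partial_tU_a\|^2dt$ are bounded. So $\|U_a(t)\|$ is bounded on $[0,T]$, uniformly for $T\le T_1$. By Lemma \ref{wp}(a), these solutions continue for a fixed further time with a uniform bound. If $(a_l,T_l)\to(a,T)$ along this set, $U_a$ inherits the bound and hence exists beyond $T$. Continuity of the semiflow on $H_0^1$ gives $(a,T)\in\Sigma$.

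\emph{Step 2: Minimizers alternate.} Let $\mathcal T$ be the projection of $\Sigma$ onto the time axis. It is closed and contains a neighborhood of $0$ in $[0,\infty)$. Let $T\in\mathcal T$ be positive. By Step 1 there is an $a$ that minimizes $\|U_a(T)\|_\infty$ over the open set on which $U_a(T)$ is defined. Call the minimum $b$. We claim that $U_a(T)$ alternates at height $b$ if $b>0$.

The derivative of $U_a$ in a direction $c\in\mathbb R^n\setminus\{0\}$ is the solution $W_c$ of
\[
W_t=W_{xx}+f'(U_a)W,\qquad W(0,t)=W(2,t)=0,\qquad W(0)=\sum c_j\psi_j.
\]
Its datum has at most $n-1$ sign changes, so $W_c(T)$ has at most $n-1$ zeros in $(0,2)$. Let $X=\{x:|U_a(x,T)|=b\}$, and let $I\subset(0,2)$ be a compact interval with $X$ in its interior. If the claim fails, the alternation theorem provides $c$ with $\|U_a(T)-W_c(T)\|_{C(I)}<b$. Then $U_a(T)W_c(T)>0$ on the compact set $X$. It follows that $\|U_{a-sc}(T)\|_\infty<b$ for small $s>0$, which contradicts minimality.

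Lemma \ref{key} now excludes $b=n$. So $b<n$, and $T$ is an interior point of $\mathcal T$. By connectedness, $\mathcal T=[0,\infty)$.

\emph{Step 3: Long times.} Let $U^l$ be a minimizing solution for $T=l\in\mathbb N$. If $U^l(l)=0$ for some $l$, we are done. Otherwise, by Step 2 and Sturm's theorem, $U^l(t)$ has at least $n$ sign changes for all $t\le l$. Its energy stays between $-2F(n)$ and $Cn^4$. Hence there are times $t_l\in(0,l)$ such that $\Phi_l=U^l(t_l)$ satisfies $\Phi_l''+f(\Phi_l)\to0$ in $L^2$. The identity
\[
\frac14\int_0^2\Phi_l^4\,dx=\mathcal E(\Phi_l)+\frac12\bigl(\Phi_l''+f(\Phi_l),\Phi_l\bigr)
\]
bounds $\Phi_l$ in $L^4$. The energy then bounds it in $H^1$, and the equation bounds it in $H^2$. A subsequence converges in $C^1[0,2]$ to a stationary solution $\Phi$ with $\int\Phi^4=4\mathcal E(\Phi)\le Cn^4$.

Suppose that $\Phi\ne0$. All its zeros in $[0,2]$ are simple, so it has at least $n$ sign changes. Since $f$ is odd, $\Phi$ consists of $j\ge n+1$ congruent arches with alternating signs and a common height $A$. Poincar\'e's inequality on one arch gives $(j\pi/2)^2\le\alpha+A^2$. As $n$ is large, we get $A>n$ and $\int\Phi^4<n^5$. Then $\Phi_l$ contradicts Lemma \ref{key} for large $l$ in the subsequence. Therefore $\Phi=0$, and $\|U^l(t_l)\|<\varepsilon$ for some $l$.
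\end{proof}

\section{Observation through one Fourier mode}\label{secobs}

\subsection{A step input separates states}
A jump of the input creates a boundary layer. Through the cubic term, this layer turns the leading Taylor coefficient of the difference of two states into a singularity of the first mode.

\begin{prop}\label{observe}
Let $\phi\ne\tilde\phi$ be odd, $2$-periodic and real analytic. Let $u$ and $\tilde u$ be the solutions with these data and with the same constant input $g=\rho>0$. Then $(u(t)-\tilde u(t),e_1)$ does not vanish identically on any interval $(0,t_0)$.
\end{prop}

\begin{proof}
Replace $x$ by $1-x$, so that the input acts at $x=0$. This changes neither $e_1$ nor the hypotheses on the data. We work on a short time interval, on which all solutions below are bounded.

\emph{Step 1: The free solutions.} Let $v$ and $\tilde v$ be the free solutions with the same data. They are smooth up to $t=0$. Their difference $d=v-\tilde v$ solves
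\[
d_t=d_{xx}+(\alpha+q_0)d,\qquad q_0=v^2+v\tilde v+\tilde v^2.
\]
By analyticity and oddness, $d(x,0)=cx^m+O(x^{m+2})$ with $c\ne0$ and $m$ odd. By the equation, $\partial_x^i\partial_t^jd-\partial_x^{i+2j}d$ is a combination, with smooth coefficients, of $x$-derivatives of $d$ of order less than $i+2j$. Thus $\partial_x^i\partial_t^jd(0,0)$ is zero if $i+2j<m$ and equals $c\,m!$ if $i+2j=m$. Taylor's formula gives
\begin{equation}\label{taylor}
d(x,t)=c\,p(x,t)+O\bigl((x+\sqrt t)^{m+1}\bigr),\qquad p(x,t)=\sum_{i+2j=m}\frac{m!}{i!\,j!}x^it^j.
\end{equation}

\emph{Step 2: The boundary layer.} Put $\chi(\xi)=\operatorname{erfc}(\xi/2)$. The function $(u-v)/\rho$ solves a linear equation with bounded potential, zero datum, and boundary values $1$ and $0$. By comparison,
\[
e^{-Ct}\bigl(\chi(x/\sqrt t)-\chi(1/\sqrt t)\bigr)\le\frac{u-v}\rho\le e^{Ct}\chi(x/\sqrt t).
\]
The same bounds hold for $(\tilde u-\tilde v)/\rho$. Let $q=u^2+u\tilde u+\tilde u^2$. Since $v$ and $\tilde v$ vanish at the origin, we obtain
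\begin{equation}\label{layer}
|q-q_0|\le C\chi(x/\sqrt t),\qquad\lim_{t\to0}(q-q_0)(\xi\sqrt t,t)=3\rho^2\chi(\xi)^2\quad(\xi>0).
\end{equation}

\emph{Step 3: A fractional power.} The function $z=u-\tilde u-d$ has zero initial and boundary values, and
\[
z_t=z_{xx}+(\alpha+q)z+G,\qquad G=(q-q_0)d.
\]
Substitute $x=\xi\sqrt t$ and use \eqref{taylor} and \eqref{layer}. This gives $(|G(t)|,e_1)\le Ct^{(m+2)/2}$ and, by dominated convergence,
\[
\lim_{t\to0}t^{-(m+2)/2}(G(t),e_1)=3\sqrt2\,\pi c\rho^2\int_0^\infty\chi(\xi)^2p(\xi,1)\,\xi\,d\xi=:c_1.
\]
The integrand is positive, so $c_1\ne0$.

The Dirichlet heat semigroup preserves positivity and has $e_1\ge0$ as an eigenfunction. Duhamel's formula therefore yields
\[
(|z(t)|,e_1)\le\int_0^t(C|z(s)|+|G(s)|,e_1)\,ds.
\]
By Gronwall's inequality, $(|z(t)|,e_1)\le Ct^{(m+4)/2}$. Hence $(z,e_1)'=(G,e_1)+O(t^{(m+4)/2})$, and
\[
(z(t),e_1)\sim\frac{2c_1}{m+4}\,t^{(m+4)/2}\qquad\text{as }t\to0.
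\]
The exponent is not an integer, whereas $(d(t),e_1)$ is smooth up to $t=0$. The sum of these two functions is $(u-\tilde u,e_1)$, which thus cannot vanish identically near $t=0$.
\end{proof}

\subsection{Finitely many samples}\label{secprobe}
Fix $M>0$. By Lemma \ref{wp}(a) there are $\tau,C_1>0$ such that all solutions with $\|u_0\|\le M$ and $|g|\le M$ exist on $[0,2\tau]$ and satisfy $\|u(t)\|\le C_1(\|u_0\|+\|g\|_\infty)$ there. For $0<\rho\le M$, the \emph{probe of size $\rho$} is the input
\[
g=0\ \text{ on }[0,\tau),\qquad g=\rho\ \text{ on }[\tau,2\tau).
\]
Let $\mathcal K_\rho$ be the set of states $u(2\tau)$ that it produces from the data with $\|u_0\|\le\rho$.

\begin{lem}\label{select}
Let $\mathcal O$ be a cover of $\mathcal K_\rho$ by open subsets of $L^2$. There are times $s_1,\dots,s_l\in(\tau,2\tau)$ and a map $\Theta:\mathbb R^l\to\mathcal O$ with finite range such that, under the probe of size $\rho$,
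\[
u(2\tau)\in\Theta\bigl((u(s_1),e_1),\dots,(u(s_l),e_1)\bigr)\qquad\text{whenever }\|u_0\|\le\rho.
\]
\end{lem}

\begin{proof}
By Lemma \ref{wp}(c), the states $u(\tau)$ form a compact set $\mathcal K'\subset L^2$. Their odd periodic extensions are analytic. The map $u(\tau)\mapsto u(2\tau)$ is continuous. By the Lebesgue number lemma, there is $\eta>0$ such that it sends every subset of $\mathcal K'$ of diameter at most $\eta$ into one member of $\mathcal O$.

The pairs in $\mathcal K'\times\mathcal K'$ at distance at least $\eta$ form a compact set. By Proposition \ref{observe}, the first modes of each such pair differ at some time in $(\tau,2\tau)$, and this persists for nearby pairs. Hence there are $s_1,\dots,s_l$ and $\varepsilon>0$ such that the sample vectors of every such pair differ by more than $\varepsilon$ in some coordinate.

Partition $\mathbb R^l$ into cubes of side $\varepsilon$. Only finitely many cubes contain sample vectors. The states in $\mathcal K'$ whose samples lie in one cube form a set of diameter at most $\eta$. On that cube, let $\Theta$ be a corresponding member of $\mathcal O$. On the remaining cubes give $\Theta$ any fixed value.
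\end{proof}

\section{Minimal number of Fourier modes for large data}\label{secmin}

\subsection{Necessity in Theorem \ref{criterion}}
Suppose that an $N$-mode controller stabilizes $B$ at the rate $\gamma$. By \eqref{decay}, the closed-loop solution from $0\in B$ is zero. The input assigned to the zero path therefore vanishes almost everywhere. Consequently, if $u_0\in B$ is $N$-hidden, its free solution is the maximal closed-loop solution. It must then be global and satisfy \eqref{decay}.

Now take $u_0=se_{N+1}\in B$ with $s>0$. Its free solution is the odd $2h$-periodic extension of a nonnegative solution on $(0,h)$. So $u_0$ is $N$-hidden and $ue_{N+1}\ge0$. It follows that
\[
(u,e_{N+1})'=-\gamma_N(u,e_{N+1})+(u^3,e_{N+1})\ge-\gamma_N(u,e_{N+1}).
\]
Thus $\|u(t)\|\ge se^{-\gamma_Nt}$, and \eqref{decay} forces $\gamma\le\gamma_N$.

\subsection{Sufficiency in Theorem \ref{criterion}}
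Assume that $\gamma\le\gamma_N$ and that the free solutions of all hidden data in $B$ decay. The set in \eqref{nonres} is discrete, so we can fix $\mu$, $K$, $r$ and $C_0$ as in Theorem \ref{local}.

\emph{Step 1: Every solution becomes visible or small.} Consider the feedback $g=Ku$. We claim that there is an integer $l\ge1$ with the following property. For each $u_0\in B$ there is $t^*\le l$ such that the solution exists and satisfies $\|u\|\le l$ on $[0,t^*]$, and
\[
\|P_Nu(t^*)\|>1/l\qquad\text{or}\qquad\|u(t^*)\|<r.
\]
Otherwise choose a counterexample $u_0^l$ for each $l$. A subsequence converges weakly to some $u_0\in B$. Let $u$ be the maximal solution from $u_0$ with $g=Ku$. If $P_Nu\equiv0$, then $g=0$, so $u_0$ is hidden and $u$ decays. In every case there is thus $t^*>0$ with $P_Nu(t^*)\ne0$ or $\|u(t^*)\|<r$. By Lemma \ref{wp}(c), this $t^*$ also works for $u_0^l$ when $l$ is large in the subsequence. This contradiction proves the claim.

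Put $\delta=1/l$ and $M=\max\{l,C_0r\}$. Let $t_1\in[0,\infty]$ be the first time at which $\|P_Nu\|\ge\delta$. If $t_1>t^*$, then Theorem \ref{local} applies from time $t^*$. In all cases the solution exists up to $t_1$ and
\begin{equation}\label{before}
\|u(t)\|\le M\min\{1,e^{-\gamma_N(t-l)}\}\qquad\text{for }t\le t_1.
\end{equation}
In particular, either $t_1=\infty$ or $t_1\le l+\gamma_N^{-1}\log(M/\delta)$.

\emph{Step 2: The controller.} Put $r_1=\min\{r,\delta/C_0\}$. A solution with $g=Ku$ that starts with norm less than $r_1$ never reaches the threshold $\delta$.

Take $\tau$ and $\mathcal K_M$ from Section \ref{secprobe}. For each $\phi\in\mathcal K_M$, Proposition \ref{steer} gives a bounded input $g_\phi$ on an interval $[0,T_\phi]$ that steers $\phi$ into the open ball of radius $r_1$. By Lemma \ref{wp}(b), it does the same on an open neighborhood $O_\phi$ of $\phi$, with uniformly bounded solutions. Apply Lemma \ref{select} to the cover $\{O_\phi\}$. The controller acts as follows.
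\begin{enumerate}
\item Apply $g=KP_Nu$ until the first time $t_1$ at which $\|P_Nu\|\ge\delta$.
\item Apply the probe of size $M$ on $[t_1,t_1+2\tau)$, and record the samples $(u(t_1+s_i),e_1)$.
\item Apply $g_\phi$ for the time $T_\phi$, where $O_\phi$ is the set selected by $\Theta$.
\item Apply $g=KP_Nu$ from then on.
\end{enumerate}
This is an $N$-mode controller. By \eqref{before}, $\|u(t_1)\|\le M$ when $t_1$ is finite, so stages (2) and (3) work as intended. Existence and uniqueness follow stage by stage from Lemma \ref{wp}.

\emph{Step 3: The estimate.} If $\|u_0\|<r_1$, then $t_1=\infty$, and \eqref{decay} follows from Theorem \ref{local}. For general $u_0\in B$, recall that only finitely many inputs $g_\phi$ are used. If stages (2) and (3) occur, they therefore end before a fixed time, and the solution is uniformly bounded during them. Stage (4) starts in the ball of radius $r_1$. Together with \eqref{before} and Theorem \ref{local}, this gives $\|u(t)\|\le C'e^{-\gamma_Nt}$ uniformly on $B$. For $\|u_0\|\ge r_1$ we obtain \eqref{decay} with the constant $C'/r_1$.

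\emph{Step 4: Balls of $L^2$.} A hidden solution satisfies $\|u_x\|^2\ge\lambda_{N+1}\|u\|^2$ and $\int u^4\le\|u\|^3\|u_x\|$. Hence
\[
\frac12\frac d{dt}\|u\|^2\le-\Bigl(\frac{\gamma_N}{\lambda_{N+1}}-\frac{\|u\|^2}{\sqrt{\lambda_{N+1}}}\Bigr)\|u_x\|^2.
\]
It decays if $\|u_0\|^2<\gamma_N/\sqrt{\lambda_{N+1}}$. This completes the proof of Theorem \ref{criterion}.

\subsection{Proof of Theorem \ref{count}}
The ball $B=\{\|u_0\|_\infty\le R\}$ is bounded, closed and convex in $L^2$, so Theorem \ref{criterion} applies to it. We may assume that $0<\gamma\le\gamma_N$.

If $R<R_N$, choose $R'\in(R,R_N)$. By Lemma \ref{threshold}, $v_{R'}$ decays. By Proposition \ref{compare}, so does the free solution of every hidden datum in $B$.

If $R\ge R_N$, the square wave of amplitude $R_N$ belongs to $B$ and is hidden. By Lemma \ref{threshold}, its free solution does not decay. The bounds \eqref{bounds} were proved in the same lemma.

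\begin{rem}
The example in \cite[Section 6]{KOY} has $\nu=L=1$, $\alpha=\mu=15$ and $N=2$. For these values, \cite[Theorem 1.5]{KOY} gives the rates below $\pi^2-5\approx4.87$ for small data. By Theorem \ref{count}, one mode stabilizes the ball $\|u_0\|_\infty\le3.88$ at the rate $4\pi^2-15\approx24.48$. Two modes stabilize the ball of radius $6.74$ at the rate $9\pi^2-15\approx73.83$. No $2$-mode controller stabilizes the ball of radius $8.6$ at any rate.
\end{rem}

\subsection{Proof of Theorem \ref{onemode}}
Choose $N$ with $\gamma_N\ge\gamma+1$, and take $K$, $r$ and $C_0$ from Theorem \ref{local}. This feedback is used only to compute stored inputs. Take $\tau$ and $C_1$ from Section \ref{secprobe} with $M=R$, and put $\rho_0=\min\{R,r/(2C_1)\}$. Fix $T>0$ with
\[
3C_0C_1e^{-(\gamma+1)T}\le e^{-\gamma(T+2\tau)}.
\]

Let $0<\rho\le\rho_0$ and $\phi\in\mathcal K_\rho$. Then $\|\phi\|\le2C_1\rho\le r$. Let $g_\phi$ be the input on $[0,T]$ that the feedback $K$ generates from $\phi$. It satisfies $|g_\phi|\le2\|K\|C_0C_1\rho$. By Lemma \ref{wp}(b), the same function $g_\phi$, used in open loop, gives
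\[
\|u(t)\|\le3C_0C_1\rho\,e^{-(\gamma+1)t},\qquad0\le t\le T,
\]
for all data in an open neighborhood $O_\phi$ of $\phi$.

Define a cycle of size $\rho$ to be the probe of size $\rho$, followed by the input $g_\phi$ selected by Lemma \ref{select}. A cycle reads only $(u,e_1)$ and lasts $T+2\tau$. It maps the closed ball of radius $\rho$ into the one of radius $\rho e^{-\gamma(T+2\tau)}$. During the cycle $\|u\|+|g|\le C\rho$, with $C$ independent of $\rho$.

The controller starts with the probe of size $R$, followed by one of finitely many inputs chosen by Proposition \ref{steer} and Lemma \ref{select}. This brings every datum with $\|u_0\|\le R$ into the ball of radius $\rho_0$, within a fixed time and with uniform bounds. It then runs the cycles of sizes $\rho_0e^{-j\gamma(T+2\tau)}$, $j=0,1,\dots$. Existence and uniqueness again hold stage by stage, and $\|u(t)\|+|g(t)|\le Ce^{-\gamma t}$. Theorem \ref{onemode} is proved.

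\appendix

\section{Local well-posedness and weak continuity}\label{app}

Let $S(t)$ be the Dirichlet heat semigroup. Let $Dg$ solve the heat equation with zero datum and boundary values $0$ and $g$. A solution on $[0,T]$ is a function $u\in C([0,T];L^2)$ with
\[
\|u\|_{Z_T}=\sup_{0<t\le T}\bigl(\|u(t)\|+t^{1/4}\|u(t)\|_\infty\bigr)<\infty
\]
that satisfies
\begin{equation}\label{mild}
u(t)=S(t)u_0+Dg(t)+\int_0^tS(t-s)f(u(s))\,ds.
\end{equation}

\begin{lem}\label{wp}
Let $g$ be either a given bounded function or a bounded linear functional of $u(t)\in L^2$. In the second case, omit $\|g\|_\infty$ below and let the constants depend on the functional.
\begin{enumerate}
\item[(a)] There is a unique solution on an interval $[0,T]$, where $T>0$ depends only on a bound for $\|u_0\|+\|g\|_\infty$. It satisfies $\|u\|_{Z_T}\le C(\|u_0\|+\|g\|_\infty)$. In particular, a solution continues as long as its $L^2$ norm is bounded.
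\item[(b)] Suppose that $u$ exists on $[0,T]$. Then so do the solutions with nearby data, and they depend on the data in a Lipschitz way in $C([0,T];L^2)$. The radius of the neighborhood and the Lipschitz constant depend only on bounds for $T$, $\sup_t\|u(t)\|$ and $\|g\|_\infty$.
\item[(c)] If moreover $u_0^l\rightharpoonup u_0$ in $L^2$, then for large $l$ the solutions $u^l$ exist and are uniformly bounded in $C([0,T];L^2)$, and $u^l(t)\to u(t)$ in $L^2$ for $0<t\le T$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $T\le1$. We have $\|S(\cdot)u_0\|_{Z_T}\le C\|u_0\|$. The maximum principle gives $|Dg|\le\|g\|_\infty\operatorname{erfc}((1-x)/(2\sqrt t))$, so $\|Dg\|_{Z_T}\le CT^{1/4}\|g\|_\infty$. On the ball of radius $A$ in $Z_T$,
\[
\|f(u(t))-f(\tilde u(t))\|\le C(1+A^2t^{-1/2})\|u(t)-\tilde u(t)\|.
\]
Since $\|S(t)\|_{L^2\to L^\infty}\le Ct^{-1/4}$, the integral term in \eqref{mild} is Lipschitz on this ball with constant $CT^{1/2}(1+A^2)$. The contraction principle gives (a), and finitely many repetitions give (b).

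For (c), note that the data $u_0^l$ are bounded, so (a) applies on a common interval. At a small time $\varepsilon$, the last two terms of \eqref{mild} are $O(\varepsilon^{1/4})$ in $L^2$, uniformly in $l$. Since $S(\varepsilon)$ is compact,
\[
\limsup_{l\to\infty}\|u^l(\varepsilon)-u(\varepsilon)\|\le C\varepsilon^{1/4}.
\]
Apply (b) from time $\varepsilon$, with constants independent of $\varepsilon$, and let $\varepsilon\to0$.
\end{proof}

The same proof applies on the intervals $(0,h)$ and $(0,2)$, and to the target model \eqref{target}.

\end{document}
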